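# Minimax rates for sparse additive quantile models under weak calibration: an RKHS approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We study additive quantile regression with $p$ covariates, $s$ of them active, and components in reproducing kernel Hilbert spaces (RKHSs) with entropy of order $\varepsilon^{-2(1-\alpha)}$. When the excess risk controls a squared $L^q$ error with $q<2$, Lv, He and Wang (2017) obtained the rate $s(\log p/n)^{1/(4-2\alpha)}$. We improve it to $sn^{-1/(2-\alpha)}+s(\log p/n)^{2/(4-q)}$, up to a logarithmic factor, for arbitrarily dependent covariates and unknown $s$. For $q>1$ and large $s$, the second term improves further and becomes sublinear in $s$. A lower bound matches every regime up to a power of $\log n$, and several regimes up to constants. For $q\ge1$ we also analyze a convex program that removes the logarithmic loss in the second term under a compatibility condition.

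**Keywords** Additive models · Minimax rate · Quantile regression · Reproducing kernel Hilbert space · Self-calibration · Sparsity

## 1 Introduction

We are interested in estimating a conditional quantile when the number $p$ of covariates may be exponentially large in the sample size $n$. For a fixed level $\tau\in(0,1)$, the i.i.d. observations $(x_i,y_i)$ follow the sparse additive model

$$y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x_i)=\sum_{j\in S}f_j^*(x_{ij}),\qquad \mathbb P(\epsilon_i\le0\mid x_i)=\tau. \tag{1}$$

The active set $S$ is unknown and has $s\ge1$ elements. Each $f_j^*$ lies in the unit ball of an RKHS. The errors may depend on the covariates and need not have moments.

Quantile regression (QR) goes back to Koenker and Bassett (1978), and Belloni and Chernozhukov (2011) analyzed its sparse linear version. For model (1), Lv et al. (2017) combined the check loss with the penalty of Meier et al. (2009). They assumed an entropy bound of order $\varepsilon^{-2(1-\alpha)}$ and a calibration inequality, by which the excess risk dominates $\|f-f^*\|_q^2$ for some $q\in(0,2)$. Allowing $q<2$ matters for heterogeneous data, since the conditional density at the quantile may then be arbitrarily small on part of the covariate space. With no incoherence condition, their Theorem 1 bounds the excess risk by a multiple of

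$$s\,(\log p/n)^{1/(4-2\alpha)}. \tag{2}$$

Sharper results are available in two directions. The first concerns high dimensions. Lv et al. (2018) gave further incoherence-free bounds for (1), and reached the minimax rate of mean regression under additional assumptions that include a restricted eigenvalue condition. That rate, $s\{n^{-1/(2-\alpha)}+\log p/n\}$, corresponds to curvature of the risk in $L^2$; see Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Haris et al. (2022). Without compatibility, Tan and Zhang (2019) obtained $s(\log p/n)^{1/2}$ for least squares.

The second direction treats $q<2$ without variable selection. Steinwart and Christmann (2011) converted calibration into a variance bound, which gives $n^{-1/(2-\alpha q/2)}$ for one RKHS under a spectral condition. Christmann and Zhou (2016) followed this route for a fixed number of additive components. These results do not determine the attainable accuracy in (1) when $q<2$.

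In this paper we determine it as a function of $(n,p,s)$. Up to logarithmic factors, we prove the bound

$$s\,n^{-1/(2-\alpha)}+s\,(\log p/n)^{2/(4-q)} \tag{3}$$

for every design distribution. Both exponents exceed $1/2$, while the exponent in (2) is below $1/2$. The first term is the same as for $q=2$, and the second does not involve smoothness. For $q\le1$, (3) is the minimax rate. For $q>1$, it is the minimax rate until $s$ reaches $(n/\log p)^{2(2-q)/(4-q)}$, and we also identify the rate beyond that point. Finally, for $q\ge1$, we replace the empirical $L^2$ norm in the penalty of Lv et al. (2017) by the empirical $L^q$ norm. The resulting convex program attains (3) under a compatibility condition.

The main tool is an entropy bound for sparse additive classes in a sub-Gaussian norm, valid under every design. It lets us apply the $L^q$ constraint at each step of a chaining argument, whereas a variance bound applies it only once.

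Section 2 defines the estimators, and Sect. 3 comments on their computation. The theorems are stated in Sect. 4 and illustrated in Sect. 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Proposed approach

### 2.1 Preambles

Let $(X,Y)$ be a generic observation with error $\epsilon$. For $j\le p$, let $\mathcal H_j$ be a separable RKHS on $\mathcal X_j$ whose kernel is measurable and satisfies $K_j(z,z)\le1$. Then $\|g\|_\infty\le\|g\|_{\mathcal H_j}$. Set

$$\mathcal F_k=\Big\{x\mapsto\sum_{j\in S'}f_j(x_j):\ |S'|\le k,\ \|f_j\|_{\mathcal H_j}\le1\Big\},$$

so that $f^*\in\mathcal F_s$. Centering is not required, and a bounded intercept can be treated as one more component.

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$ and $\mathcal L_f=\rho_\tau(Y-f(X))-\rho_\tau(Y-f^*(X))$. The excess risk is

$$\mathcal R(f)=\mathbb E\int_0^{f(X)-f^*(X)}\{\mathbb P(\epsilon\le v\mid X)-\tau\}\,dv. \tag{4}$$

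It is nonnegative and convex, and it equals $\mathbb E\mathcal L_f$ for bounded $f$. We write $P$ and $P_n$ for population and sample means, and $\|\cdot\|_q$ and $\|\cdot\|_{n,q}$ for the corresponding $L^q$ (quasi-)norms.

### 2.2 Regularized QR with a support-size penalty

Given functions $f,g$, let $d_i=|f(x_i)-g(x_i)|$, with ordered values $d_{(1)}\ge\dots\ge d_{(n)}$. For an integer $0\le m<n$, put $w_i=1$ if $d_i\le d_{(m+1)}$ and $w_i=d_{(m+1)}/d_i$ otherwise. Define

$$T_m(f,g)=\frac1n\sum_{i=1}^nw_i\{\rho_\tau(y_i-f(x_i))-\rho_\tau(y_i-g(x_i))\}.$$

This antisymmetric statistic downweights the $m$ points at which the two candidates differ most. Given a maximal size $\bar s$, penalties $\lambda_k$ and integers $m_k$, let $(\hat k,\hat f)$ minimize

$$\Gamma(k,f)=\lambda_k+\max_{1\le k'\le\bar s}\ \sup_{g\in\mathcal F_{k'}}\{T_{m_{k\vee k'}}(f,g)-\lambda_{k'}\} \tag{5}$$

over $1\le k\le\bar s$ and $f\in\mathcal F_k$. For $q\le1$ we take $m_k=0$, and (5) reduces to minimizing the empirical check loss plus $\lambda_k$. Min–max criteria built from robust loss comparisons appear in Audibert and Catoni (2011), and our penalized form follows Baraud et al. (2017).

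### 2.3 Regularized QR with an $L^q$ sparsity-smoothness penalty

For $1\le q<2$, let $\tilde f=\sum_j\tilde f_j$ solve

$$\min_{\max_j\|f_j\|_{\mathcal H_j}\le1}\ \frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\sum_{j=1}^pf_j(x_{ij})\Big)+\lambda\sum_{j=1}^p\sqrt{\|f_j\|_{n,q}^2+\lambda^2\|f_j\|_{\mathcal H_j}^2}. \tag{6}$$

Setting $q=2$ would give the penalty of Meier et al. (2009) and Lv et al. (2017).

## 3 Computation

Projecting $f_j$ onto the span of $K_j(x_{1j},\cdot),\dots,K_j(x_{nj},\cdot)$ preserves its fitted values and does not increase its norm. Both problems are therefore finite dimensional. Their criteria are continuous on compact sets, so minimizers exist.

With Gram matrices $\mathbb K_j$, write the fitted values of $f_j$ as $\mathbb K_j^{1/2}v_j$, where $v_j$ lies in the Euclidean unit ball. Then (6) is a convex program in $np$ variables, and a second-order cone program when $q=1$. In contrast, (5) involves a search over supports, and we do not claim that it can be solved in polynomial time.

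## 4 Statistical theory

Fix $\alpha\in(0,1)$ and $q\in(0,2)$, and put $\beta=1-\alpha$.

**Assumption A1** There is $A>0$ such that the following holds for all $j$, $m\ge1$, $z_1,\dots,z_m\in\mathcal X_j$ and $\varepsilon>0$. In the seminorm $\{m^{-1}\sum_ig(z_i)^2\}^{1/2}$, the unit ball of $\mathcal H_j$ is covered by at most $\exp(A\varepsilon^{-2\beta})$ balls of radius $\varepsilon$.

It is enough that this hold almost surely for samples of each size, as in Lv et al. (2017). Indeed, discard the null set of points $z$ for which $K_j(z,\cdot)$ is outside the support of the law of $K_j(X_j,\cdot)$. Any remaining configuration is approximated within $\varepsilon/2$ in $\mathcal H_j$ with positive probability, which gives A1 with $4A$.

**Assumption A2** (on a set $\mathcal A$) There is $\kappa\in(0,1]$ such that $\mathcal R(f)\ge\kappa\min\{\|f-f^*\|_q^2,1\}$ for all $f\in\mathcal A$.

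Lv et al. (2017) impose this inequality, without the truncation at one, on a data-dependent cone adapted to their estimator. We impose it on a set adapted to each of ours. Section 5 gives sufficient conditions.

Let $\ell=\log(en)$ and $L=\log(enp)$. Put $\Lambda=1$ if $q\ne2\alpha$ and $\Lambda=\ell^3$ if $q=2\alpha$. Define

$$\Psi_k=k\Big(\frac\Lambda n\Big)^{\frac1{2-\alpha}}+\min(a_k,b_k),\qquad a_k=k\Big(\frac{(k\wedge\ell)^{1-q/2}L}{n}\Big)^{\frac2{4-q}}. \tag{7}$$

Here $b_k=\infty$ for $q\le1$, while for $q>1$

$$b_k=\Big(\frac{kL}n\Big)^{2-2/q}+1\{q<2\alpha\}\Big(\frac{k^{2-\alpha}\ell^\beta}n\Big)^{\zeta},\qquad\zeta=\frac{2(q-1)}{q-2\beta(2-q)}.$$

The exponent $\zeta$ is used only when $1<q<2\alpha$, where it lies in $(0,1)$.

Fix $N\ge1$. Unless stated otherwise, constants depend only on $(A,\alpha,q,\kappa,N)$. With $\eta=\kappa/50$, tune (5) by

$$r_k^2=C_0\Psi_k,\qquad\lambda_k=\kappa r_k^2/5,\qquad m_k=\begin{cases}0,&q\le1,\\ \lfloor2n(\eta r_k)^{q/(q-1)}\rfloor,&q>1.\end{cases} \tag{8}$$

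**Theorem 1** *Let $C_0$ be a sufficiently large constant, and suppose that $s\le\bar s\le p$ and $r_{\bar s}<1$. Assume A1, and A2 on $\mathcal F_{2\bar s}$. Then, with probability at least $1-(np)^{-N}$,*

$$\mathcal R(\hat f)\le\kappa C_0\Psi_s\qquad\text{and}\qquad\|\hat f-f^*\|_q^2\le C_0\Psi_s.$$

The theorem needs no incoherence condition, and the tuning does not involve $s$.

For the lower bound, let $\Psi_s^\circ,a_s^\circ,b_s^\circ$ be the quantities above with $\ell$ and $\Lambda$ replaced by $1$, and $L$ replaced by $L^\circ=\log(ep/s)$. On $[0,1]$, put $\varphi_i(z)=\sqrt2\sin(2\pi iz)$ and, for $\mu\ge1$,

$$K^{(\mu)}(z,z')=c_K\sum_{i\ge1}(i\vee\mu)^{-1/\beta}\varphi_i(z)\varphi_i(z'),\qquad c_K^{-1}=2\sum_{i\ge1}i^{-1/\beta}.$$

The unit balls of these kernels lie in one ball of the periodic Sobolev space of order $1/(2\beta)>1/2$. Such a ball has sup-norm entropy $O(\varepsilon^{-2\beta})$ (Edmunds and Triebel 1996, Chap. 3). Hence A1 holds with a constant $A$ independent of $\mu$.

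**Theorem 2** *There are $\kappa,c>0$, depending only on $(\alpha,q,\tau)$, with the following property. For all $n\ge1$ and $1\le s\le p$ there is $\mu$ such that, with $K_j=K^{(\mu)}$ for all $j$,*

$$\inf_{\check f}\ \sup\ \mathbb P\Big[\min\{\mathcal R(\check f),\|\check f-f^*\|_q^2\}\ge c\min(\Psi_s^\circ,1)\Big]\ge\frac12.$$

*The infimum is over all estimators. The supremum is over models (1) with $f^*\in\mathcal F_s$ that satisfy A2 on $\mathcal F_{2s}$. One may take the fixed Sobolev kernel $K^{(1)}$ whenever*

$$q\le1\qquad\text{or}\qquad s\le(n/L^\circ)^{2(2-q)/(4-q)}. \tag{9}$$

To compare the two theorems, take $\bar s=s$, $r_s<1$ and $p\ge n$. Then $s\le p^{1/(2-\alpha)}$, so $L^\circ\asymp L$. The ratio $\Psi_s/\Psi_s^\circ$ is $O(\sqrt\ell)$ if $q\ne2\alpha$, and $O(\ell^3)$ if $q=2\alpha$. It is bounded by a constant in each of the following cases:

- $q\ne2\alpha$ and $s$ is bounded. The exact rate is $n^{-1/(2-\alpha)}+(\log p/n)^{2/(4-q)}$.
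- $q>2\alpha$ and $\log p\le n^\nu$ for a fixed $\nu<(q-2\alpha)/(4-2\alpha)$. The exact rate is $sn^{-1/(2-\alpha)}$.

We turn to the convex program. Put $J_j(g)=(\|g\|_q^2+\lambda^2\|g\|_{\mathcal H_j}^2)^{1/2}$, and $f_j^*=0$ for $j\notin S$. Let $\mathcal C$ be the set of tuples $(f_j)$ in the unit balls such that

$$\sum_{j=1}^pJ_j(f_j-f_j^*)\le4\sum_{j\in S}J_j(f_j-f_j^*).$$

We write $f$ for the sum of a tuple.

**Assumption A3** There is $\phi>0$ such that $\phi\sum_{j\in S}\|f_j-f_j^*\|_q\le\sqrt s\,\|f-f^*\|_q$ on $\mathcal C$.

**Theorem 3** *Let $1\le q<2$ and $\lambda^2=C_0\{(\Lambda/n)^{1/(2-\alpha)}+(L/n)^{2/(4-q)}\}$, with $C_0$ sufficiently large. Assume A1, A3, and A2 on $\mathcal C$. There are constants $c,C$, which may also depend on $\phi$, such that if $s\lambda^2\le c$, then with probability at least $1-(np)^{-N}$,*

$$\mathcal R(\tilde f)+\|\tilde f-f^*\|_q^2\le Cs\lambda^2.$$

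*Under (9), Theorem 2 remains true for $K^{(1)}$ when the models must also satisfy A2 on $\mathcal C$ and A3 with an absolute constant $\phi$.*

Condition (9) implies $a_s^\circ\le b_s^\circ$. Under (9), the convex program is therefore minimax up to constants when $p\ge n$ and $q\ne2\alpha$.

## 5 Examples

### 5.1 Heterogeneous errors

Suppose that, given $X=x$, the error has density at least $c_*/\sigma(x)$ on $[-\sigma(x),\sigma(x)]$. Put $\bar q=q/(2-q)$ and $\Delta=f-f^*$. By (4) and Hölder's inequality,

$$\mathcal R(f)\ge\frac{c_*}2\,\mathbb E\frac{\Delta^2}{\sigma+|\Delta|}\ge\frac{c_*\|\Delta\|_q^2}{2\,\|\sigma+|\Delta|\|_{\bar q}}. \tag{10}$$

Let $\|\sigma\|_{\bar q}$ be bounded. If $q\le1$, then $\bar q\le q$, so A2 holds on $\mathcal F_p$ for every design, with $\kappa$ independent of $s$ and $p$. If $q>1$, it holds on any set where $\|\Delta\|_{\bar q}\le C(1+\|\Delta\|_q)$, for instance on $\mathcal F_{2\bar s}$ with $\bar s$ bounded. Thus $q$ reflects how many moments the local noise scale has.

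### 5.2 Second-order Sobolev components

Take $\alpha=3/4$, with $s$ bounded and $p$ polynomial in $n$. The table lists the exponent of $1/n$ in each excess risk bound.

| | $q=1/2$ | $q=1$ | $q=7/4$ |
|---|---|---|---|
| Lv et al. (2017) | 2/5 | 2/5 | 2/5 |
| Slow rate $(\log p/n)^{1/2}$ | 1/2 | 1/2 | 1/2 |
| Variance bound, with $S$ known | 16/29 | 8/13 | 32/43 |
| Theorems 1 and 2 | **4/7** | **2/3** | **4/5** |

For growing sparsity, take $q=3/2$ and $\log p=n^{1/2}$. Then (2) equals $sn^{-1/5}$ and is uninformative for $s\ge n^{1/5}$. Up to logarithms, the minimax rate is $sn^{-2/5}$ for $s\le n^{1/5}$, and $s^{2/3}n^{-1/3}$ for $n^{1/5}\le s\ll n^{1/2}$.

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax excess risk and $L^q$ error of sparse additive QR under entropy and weak calibration assumptions. Several questions remain. We do not know whether the factor $(s\wedge\ell)^{1-q/2}$ in (7) is necessary for arbitrary designs. Outside (9), our lower bound uses a kernel that depends on $(n,p,s)$. The tuning requires the constants in A1 and A2. Finally, our convex method needs $q\ge1$ and A3.

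## Appendix: Main Proofs

Write $\|Z\|_\psi=\inf\{t>0:\mathbb E\exp(Z^2/t^2)\le2\}$, and $\|f\|_\psi=\|f(X)\|_\psi$. A set is $t$-separated if its distinct elements are more than $t$ apart in this norm.

The first lemma is the volume argument used for greedy approximation by Li and Siegel (2024) and Santin et al. (2023).

**Lemma 1** *Under A1, each $\mathcal H_j$ has an orthonormal basis $(e_{ji})_{i\ge1}$, padded with zeros if it is finite, such that*

$$\sup_z\sum_{i\ge m}e_{ji}(z)^2\le Cm^{1-1/\beta}\qquad\text{for all }m\ge1. \tag{11}$$

*Proof* Drop the index $j$. Having chosen $z_1,\dots,z_{m-1}$, let $\delta_m$ be the supremum over $z$ of the distance from $K(z,\cdot)$ to the span of the $K(z_i,\cdot)$, $i<m$. Stop if $\delta_m=0$. Otherwise choose $z_m$ whose distance is at least $\delta_m/2$.

Since $\delta_m$ is nonincreasing, the Gram determinant of $z_1,\dots,z_m$ is at least $(\delta_m/2)^{2m}$. The ellipsoid $\{(g(z_i))_{i\le m}:\|g\|_{\mathcal H}\le1\}$ thus has volume at least $(\delta_m/2)^m$ times that of the Euclidean unit ball. By A1, it is covered by at most $e^m$ Euclidean balls of radius $\sqrt m(A/m)^{1/(2\beta)}$. Hence

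$$\delta_m\le2e\sqrt m(A/m)^{1/(2\beta)}\to0.$$

Gram–Schmidt orthonormalization of the $K(z_i,\cdot)$ therefore gives a basis. By the reproducing property, the left side of (11) equals $\delta_m^2$. □

The next lemma combines Gaussian smoothing, in the spirit of Kuelbs and Li (1993), with Maurey's sampling argument (Pisier 1981). Covering the components separately, as in Christmann and Zhou (2016), would give $k^{1+2\beta}$ in place of $k^{1+\beta}$.

**Lemma 2** *Under A1, for any law of $X$ and $0<t\le k$, every $t$-separated subset of $\mathcal F_k$ has log-cardinality at most $Ch(t)$, where*

$$h(t)=\begin{cases}kL+k(k/t^2)^\beta,&t\le\sqrt k,\\ k^2L/t^2,&t>\sqrt k.\end{cases}$$

*Proof* Suppose that a random function $W$ satisfies $\mathbb Ee^{uW(x)}\le e^{u^2v^2/2}$ for all $u$ and $x$. Then $\mathbb E\exp\{W(x)^2/(9v^2)\}\le(7/9)^{-1/2}<5/4$. Apply Fubini's theorem and Markov's inequality to the nonnegative variable $\mathbb E_X\exp\{W(X)^2/(9v^2)\}-1$. This gives

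$$\mathbb P(\|W\|_\psi>3v)\le1/4. \tag{12}$$

*Small $t$.* Fix a support $S'$ with $|S'|\le k$, and a finite $t$-separated family $\mathcal U\subset\mathcal F_k$ supported in it. Expand its members in the bases of Lemma 1, with coefficients $\theta_{ji}$ satisfying $\sum\theta_{ji}^2\le k$. By (11), we may truncate all expansions at a common large index without losing separation.

For an integer $m\ge1$, put $\gamma_i^2=\min\{1,(i/m)^{1/\beta}\}$. Draw $f$ uniformly from $\mathcal U$ and observe its coefficients with independent $N(0,\gamma_i^2/m)$ errors. The observation determines $f+W$, where $W$ is a centered Gaussian function. Summing (11) over dyadic blocks gives

$$\sum_i\gamma_i^2e_{ji}(z)^2\le C\sum_{l\ge0:\,2^l\le m}(2^l/m)^{1/\beta}2^{l(1-1/\beta)}+Cm^{1-1/\beta}\le Cm^{1-1/\beta}.$$

Thus $\operatorname{Var}W(x)\le Ckm^{-1/\beta}$ for every $x$. Take $m=\lceil C'(k/t^2)^\beta\rceil$ with $C'$ large. By (12), $\|W\|_\psi\le t/2$ with probability at least $3/4$, and on this event $f$ is the member of $\mathcal U$ nearest to $f+W$.

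Given $f$, the Kullback–Leibler divergence of the observation from $N(0,m^{-1}I)$ is

$$\frac12\sum_{j,i}(m\theta_{ji}^2+\gamma_i^2-1-\log\gamma_i^2)\le\frac{km}2+\frac k{2\beta}\sum_{i\le m}\log\frac mi\le Ckm.$$

This also bounds the mutual information, so Fano's inequality yields $\frac34\log|\mathcal U|\le Ckm+\log2$. At most $p^k$ supports are needed. Hence, for every $t>0$, a $t$-separated subset of $\mathcal F_k$ has log-cardinality at most

$$C\{kL+k(k/t^2)^\beta\}. \tag{13}$$

This proves the lemma for $t\le17\sqrt k$.

*Large $t$.* Let $17\sqrt k<t\le k$, $d=\lfloor t^2/(289k)\rfloor$ and $k'=\lceil k/d\rceil\le2k/d$. Split the components of $f\in\mathcal F_k$ into $k'$ blocks of size $d$, padding with zeros. Independently select one component uniformly from each block, and let $f'$ be $d$ times their sum. Then $f'\in d\mathcal F_{k'}$ and $\mathbb Ef'=f$.

By Hoeffding's lemma, (12) applies to $f'-f$ with $v^2=k'd^2\le2t^2/289$. Some realization therefore has $\|f'-f\|_\psi\le t/4$. A $t$-separated subset of $\mathcal F_k$ thus yields a $t/(2d)$-separated subset of $\mathcal F_{k'}$ of the same size. Since $t/(2d)\ge\sqrt{k'}$, (13) bounds its log-cardinality by $Ck'L\le Ck^2L/t^2$. □

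**Lemma 3** *Suppose that $\|Z\|_q\le r\le D$, $|Z|\le D$ and $\|Z\|_\psi\le t\le\infty$. Put $\Theta=\max(r^{-1},r^{-q}D^{q-1})$ and*

$$v(t)=\begin{cases}t^2,&t<r,\\ r^q\chi(t)^{2-q},&t\ge r,\end{cases}\qquad\chi(t)=\min\{D,\ t\sqrt{\log(et/r)}\}.$$

*For every $u>0$, with probability at least $1-2e^{-u}$,*

$$|(P_n-P)Z|\le C\{\sqrt{v(t)u/n}+\Theta v(t)u/n\}.$$

*Proof* For $t<r$ this is the tail bound for sub-Gaussian averages. Let $r\le t<\infty$ and $y=2t\sqrt{\log(et/r)}$. We have $\mathbb P(|Z|>y)\le(r/t)^4$ and $\mathbb EZ^{2m}\le m!\,t^{2m}$. For integers $m\ge2$, splitting at $y$ and using the Cauchy–Schwarz inequality gives

$$\mathbb E|Z|^m\le r^qy^{m-q}+\sqrt{m!}\,t^m(r/t)^2\le2\,m!\,r^qy^{m-q}.$$

Also $\mathbb E|Z|^m\le r^qD^{m-q}$, which covers $t=\infty$. Bernstein's inequality under moment conditions (Boucheron et al. 2013, Theorem 2.10) now bounds the deviation by $C\{\sqrt{v(t)u/n}+\chi(t)u/n\}$. Since $r\le\chi(t)\le D$, we have $\chi(t)\le\Theta v(t)$. □

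**Proposition 1** *Assume A1. Let $k\le2n$, $n^{-1}\le r\le1$, $r\le D\le2k$ and $\mathcal G\subset\mathcal F_k$. Let $Z_f$, $f\in\mathcal G$, be functions of one observation, possibly augmented by an independent random sign, such that*

$$|Z_f-Z_g|\le|f(X)-g(X)|,\qquad\|Z_f\|_q\le r,\qquad|Z_f|\le D.$$

*Put $G=\min(D,\sqrt{k\ell})$ and*

$$V=\Lambda k^{2-\alpha}r^{2\alpha}+kLr^qG^{2-q}+1\{q<2\alpha\}k^{2-\alpha}\ell^\beta r^qG^{2\alpha-q}. \tag{14}$$

*With probability at least $1-e^{-(N+2)L}$,*

$$\sup_{f\in\mathcal G}|(P_n-P)Z_f|\le C\{\sqrt{V/n}+\Theta V/n\}.$$

*Proof* By Lemma 1, $\mathcal F_k$ is separable in the sup norm, so we may assume that $\mathcal G$ is countable. Put

$$\ell_0=\log(eD/r)\le3\ell,\qquad G_0=\min(D,\sqrt{k\ell_0}),\qquad t_i=2^iG_0/\sqrt{\ell_0}\quad(i\in\mathbb Z).$$

Then $t_0\le\sqrt k$, and $\chi(t)\le t\sqrt{\ell_0}$ for all $t\ge r$. We first check that

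$$V_0:=r^qG_0^{2-q}h(t_0)=kLr^qG_0^{2-q}+k^{2-\alpha}\ell_0^\beta r^qG_0^{2\alpha-q}\le CV.$$

This is immediate for $q\le2\alpha$. Let $q>2\alpha$. If $G_0=\sqrt{k\ell_0}$, the second summand is at most the first. If $G_0=D$, it equals $k^{2-\alpha}r^{2\alpha}\ell_0^\beta(r/D)^{q-2\alpha}$, which is at most $Ck^{2-\alpha}r^{2\alpha}$.

*The chain.* If $G_0=D$, set $I=0$. Otherwise $t_0=\sqrt k$, and we let $I\ge0$ be the largest index with $t_I\le k$. For $i\le I$, choose a maximal $t_i$-separated subset of $\mathcal G$, and let $\Pi_if$ be an element of it nearest to $f$. Since $\sum_{i\le I}t_i<\infty$, almost surely and in $L^1$,

$$Z_f=Z_{\Pi_If}+\sum_{i\le I}(Z_{\Pi_{i-1}f}-Z_{\Pi_if}).$$

By Lemma 2, there are at most $e^{Ch(t_i)}$ increments at level $i$. After division by $2^{1+1/q}$, each satisfies Lemma 3 with $t=t_i$. The at most $e^{Ch(t_I)}$ initial terms satisfy it with $t=\infty$.

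Apply Lemma 3 with $u=C'h(t_i)$ at level $i$, and with $u=C'h(t_I)$ to the initial terms. We have $h(t_i)\ge L+4^{\beta|i|}$ for $i\le0$, and $h(t_i)\ge4^{I-i}L$ for $0<i\le I$. For large $C'$, the total failure probability is thus at most $e^{-(N+2)L}$. Outside this event, the supremum is at most $C(\Sigma/\sqrt n+\Theta\Sigma^2/n)$, where

$$\Sigma=\sqrt{r^qD^{2-q}h(t_I)}+\sum_{i\le I}\sqrt{v(t_i)h(t_i)}.$$

It remains to prove $\Sigma\le C\sqrt V$.

*The initial term.* If $G_0=D$, its square is $V_0$. Otherwise $t_I>k/2$ gives $h(t_I)\le8L$, so its square is at most $Cr^qk^{2-q}L\le CV_0$.

*Levels $i>0$.* Here $v(t_i)h(t_i)\le r^q(2^iG_0)^{2-q}4^{-i}kL\le2^{-iq}V_0$. These levels contribute at most $C\sqrt{V_0}$.

*Levels $i\le0$.* We treat the two summands of $h$ separately. For the first, $v(t_i)kL\le2^{i(2-q)}V_0$, which again contributes at most $C\sqrt{V_0}$. For the second, put $U_i=v(t_i)k^{2-\alpha}t_i^{-2\beta}$. If $t_i<r$, then $U_i=k^{2-\alpha}t_i^{2\alpha}$, and these square roots sum to at most $C(k^{2-\alpha}r^{2\alpha})^{1/2}$. If $r\le t_i\le t_0$, then $t_i\le D$ and

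$$U_i\le k^{2-\alpha}r^qt_i^{2\alpha-q}\{\log(et_i/r)\}^{1-q/2}.$$

We bound the sum of $\sqrt{U_i}$ over this last range in three cases.

- If $q>2\alpha$, the factor $(t_i/r)^{2\alpha-q}$ decays geometrically and absorbs the logarithm. The sum is at most $C(k^{2-\alpha}r^{2\alpha})^{1/2}$.
- If $q<2\alpha$, bounding the logarithm by $\ell_0$ gives $U_i\le2^{i(2\alpha-q)}V_0$. The sum is at most $C\sqrt{V_0}$.
- If $q=2\alpha$, there are at most $C\ell$ levels, each with $U_i\le C\ell k^{2-\alpha}r^{2\alpha}$. The sum is at most $C(\ell^3k^{2-\alpha}r^{2\alpha})^{1/2}$.

In every case $\Sigma\le C\sqrt V$. □

For $0<r\le1$, put $M_0(r)=r^{-(2-q)/(q-1)}$ if $q>1$, and $M_0(r)=\infty$ otherwise. Direct calculation gives

$$r^{4-q}M_0(r)^{q-2}=r^{q/(q-1)}\quad(q>1),\qquad r^{4-q}M_0(r)^{q-2\alpha}=r^{2/\zeta}\quad(1<q<2\alpha). \tag{15}$$

**Proof of Theorem 1** Fix $k\in[s,\bar s]$, and write $r=r_k$ and $m=m_k$. For $C_0\ge1$, the assumption $r<1$ implies $k\le n$, and also $r\ge n^{-1/2}$. Let

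$$\mathcal G=\{f\in\mathcal F_{2k}:\mathcal R(f)\le\kappa r^2\}.$$

For $f\in\mathcal G$, put $\Delta=f-f^*$. By A2, $\|\Delta\|_q\le r$. Moreover $|\mathcal L_f|\le|\Delta|\le4k$.

*Step 1: deviations.* If $q\le1$, let $Z_f=\mathcal L_f$ and $D=4k$. If $q>1$, define $M\ge1$ by $r^qM^{1-q}=\eta r^2$, so that $M$ is a constant multiple of $M_0(r)$. In that case let $D=\min(2M,4k)$ and

$$Z_f=\max\{-2M,\min(\mathcal L_f,2M)\},\qquad Z_f'=\min\{(|\Delta|-M)_+,M\}.$$

These families satisfy Proposition 1 with $2k$ in place of $k$. Furthermore, $\Theta\le Cr^{-2}$ and

$$G\le C\min\{\sqrt{k(k\wedge\ell)},\ M_0(r)\}.$$

The first term of (14), divided by $nr^4$, is at most $C/C_0$. The other two terms increase with $G$. Substituting the first bound on $G$ and using $\ell^\beta\le L$, we see that their sum divided by $nr^4$ is at most $C(a_k/r^2)^{2-q/2}$. For $q>1$, the second bound on $G$ and (15) show that it is also at most

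$$C(b_k/r^2)^{q/(2q-2)}+C\,1\{q<2\alpha\}(b_k/r^2)^{1/\zeta}.$$

Since $r^2\ge C_0\min(a_k,b_k)$, a large $C_0$ makes $V/(nr^4)$ as small as we wish. Take a union bound over the two families and over $k$. With probability at least $1-(np)^{-N}$, all deviations $|(P_n-P)Z_f|$ and $|(P_n-P)Z_f'|$ are then at most $\eta r^2$. We work on this event.

*Step 2: local comparison.* We claim that

$$|T_m(f,f^*)-\mathcal R(f)|\le10\eta r^2=\lambda_k\qquad\text{for all }f\in\mathcal G. \tag{16}$$

For $q\le1$ this follows at once from Step 1. Let $q>1$. Since $P(|\Delta|-M)_+\le r^qM^{1-q}=\eta r^2$, we have

$$|PZ_f-\mathcal R(f)|\le\eta r^2,\qquad P_nZ_f'\le2\eta r^2.$$

The number of indices with $d_i=|\Delta(x_i)|\ge2M$ is therefore at most $\lfloor2n\eta r^2/M\rfloor=m$. Hence $d_{(m+1)}<2M$.

If $d_i\le d_{(m+1)}$, the $i$th summands of $T_m(f,f^*)$ and $P_nZ_f$ agree. At the other indices, of which there are at most $m$, both summands are bounded by $2M$ in absolute value. Thus $|T_m(f,f^*)-P_nZ_f|\le4Mm/n\le8\eta r^2$, and (16) follows.

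*Step 3: global comparison.* We use convexity as in van de Geer (2008) and Chinot et al. (2020). Let $g\in\mathcal F_k$ satisfy $\mathcal R(g)>5\lambda_k$. Choose $u\in(0,1)$ such that $f=f^*+u(g-f^*)$ has $\mathcal R(f)=5\lambda_k$. Then $f\in\mathcal G$. The pairs $(f,f^*)$ and $(g,f^*)$ have the same weights, so convexity and (16) give $uT_m(g,f^*)\ge T_m(f,f^*)\ge4\lambda_k$. Together with (16), this shows that

$$T_{m_k}(g,f^*)\ge\min\{\mathcal R(g),5\lambda_k\}-\lambda_k\qquad\text{for all }g\in\mathcal F_k,\ s\le k\le\bar s. \tag{17}$$

*Step 4: conclusion.* The sequence $\lambda_k$ is nondecreasing, and $\lambda_{k\vee s}\le\lambda_k+\lambda_s$. Antisymmetry and (17) give $\Gamma(s,f^*)\le2\lambda_s$. Taking $(k',g)=(s,f^*)$ in (5) gives

$$\Gamma(\hat k,\hat f)\ge\min\{\mathcal R(\hat f),5\lambda_s\}-2\lambda_s.$$

Since $(\hat k,\hat f)$ minimizes $\Gamma$, we obtain $\mathcal R(\hat f)\le4\lambda_s<\kappa r_s^2$. Assumption A2 then yields $\|\hat f-f^*\|_q\le r_s$. □

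**Proof of Theorem 2** We place a packing of the type used by Raskutti et al. (2012) on a rare and noisy region, as in margin-type lower bounds (Mammen and Tsybakov 1999). Constants here depend only on $(\alpha,q,\tau)$.

*Step 1: parameters.* Put $H(t)=sL^\circ+s(s/t^2)^\beta$. We need a pair $(r,t)$ such that

$$0<r\le1,\qquad r\le t\le\min\{\sqrt s,M_0(r)\},\qquad nr^{4-q}\le t^{2-q}H(t). \tag{18}$$

One such pair is $r^2=\min(1,sn^{-1/(2-\alpha)})$ with $t=r$. Another is $r^2=\min(1,a_s^\circ,b_s^\circ/2)$ with $t=\min\{\sqrt s,M_0(r)\}$. For the second pair, if $t=\sqrt s$, the last inequality in (18) follows from $r^2\le a_s^\circ$. Otherwise it follows from (15), because $r^2$ is at most one of the summands of $b_s^\circ$.

Choose the pair with the larger $r$, so that $r^2\ge\min(\Psi_s^\circ,1)/4$. Under (9), the inequality $r^2\le a_s^\circ$ implies $M_0(r)\ge\sqrt s$, so in that case $t\in\{r,\sqrt s\}$.

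Let $m=\lceil128(s/t^2)^\beta\rceil$. Take $\mu=1$ if $t\in\{r,\sqrt s\}$, and $\mu=m$ otherwise. Put $\varpi=(r/t)^q$ and $\sigma=(t/r)^{2-q}$. By (18),

$$\sigma\ge\max(1,t),\qquad\varpi^{2/q}=\varpi/\sigma=r^2/t^2.$$

Let $U$ be the uniform law on $[0,1]^p$, and let $X$ have law $(1-\varpi)\delta_0+\varpi U$. Given $X$, let $\epsilon$ be Gaussian with $\tau$-quantile zero. Its standard deviation is $1$ at $X=0$ and $\sigma$ elsewhere. Every function in $\mathcal F_p$ vanishes at $0$, and under $U$ its components are independent and centered.

*Step 2: Assumption A2.* Let $f,f^*\in\mathcal F_p$, $\Delta=f-f^*$ and $B^2=\mathbb E_U\Delta^2$. Since $|\Delta_j|\le2$, we have $\mathbb E_U\Delta^4\le3B^4+4B^2$, and hence $\mathbb E_U|\Delta|^3\le2B^2(B+1)$. The first inequality in (10), together with the Cauchy–Schwarz and Jensen inequalities, gives

$$\mathcal R(f)\ge\frac{c\varpi B^4}{\sigma B^2+\mathbb E_U|\Delta|^3}\ge\frac{c'\varpi B^2}{\sigma+B},\qquad\|\Delta\|_q^2\le\frac{\varpi B^2}\sigma. \tag{19}$$

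If $t=r$, then $\varpi=\sigma=1$, and (19) proves A2 on all of $\mathcal F_p$. Otherwise, for $f^*\in\mathcal F_s$ and $f\in\mathcal F_{2s}$,

$$B^2\le\mu^{-1/\beta}\sum_j\|\Delta_j\|_{\mathcal H_j}^2\le12s\mu^{-1/\beta}\le12t^2\le12\sigma^2,$$

and A2 again follows from (19).

*Step 3: packing.* For $\omega\in\{-1,1\}^m$, let $u_\omega=m^{-1/2}\sum_{i\le m}\omega_i\varphi_i$. The average of $\int u_\omega^4$ over $\omega$ is at most $12$, so at least half of the sign vectors have $\int u_\omega^4\le24$. A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ vectors. Greedy selection thus gives a set $\Omega$ of at least $e^{m/10}$ such vectors, with $\int(u_\omega-u_{\omega'})^2\ge1$ for distinct members.

Form $s$ disjoint groups of $\lfloor p/s\rfloor$ covariates. In group $l$, choose a covariate $j_l$ and a vector $\omega_l\in\Omega$. There are $Q=\lfloor p/s\rfloor|\Omega|\ge16$ choices per group. A second greedy selection gives at least $Q^s/(2^sQ^{s/2})\ge Q^{s/4}$ sequences of choices, any two of which differ in at least $s/2$ groups. Let $\mathcal U$ consist of the corresponding functions

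$$f(x)=c_1ts^{-1/2}\sum_{l=1}^su_{\omega_l}(x_{j_l}).$$

Then $\log|\mathcal U|\ge\max\{3,cH(t)\}$. Each component has squared RKHS norm at most $c_1^2\,129^{1/\beta}/c_K$, so $\mathcal U\subset\mathcal F_s$ for small $c_1$.

For distinct $f,g\in\mathcal U$, independence across groups gives

$$c_1^2t^2/2\le\mathbb E_U(f-g)^2\le4c_1^2t^2,\qquad\mathbb E_U(f-g)^4\le Cc_1^4t^4.$$

By the Paley–Zygmund inequality, $U(|f-g|\ge c_1t/4)\ge2c_2$ for a constant $c_2>0$. Consequently, for any function $\check f$, at most one $f\in\mathcal U$ satisfies $U(|\check f-f|\ge c_1t/8)<c_2$.

*Step 4: testing.* By (18), the Kullback–Leibler divergence between the sample laws of two members of $\mathcal U$ is at most

$$2c_1^2n\varpi t^2/\sigma^2=2c_1^2nr^{4-q}t^{q-2}\le2c_1^2H(t).$$

For small $c_1$ this is at most $\frac14\log|\mathcal U|$. By Fano's inequality, for every estimator there is $f^*\in\mathcal U$ such that $U(|\check f-f^*|\ge c_1t/8)\ge c_2$ with probability at least $1/2$. On that event $\|\check f-f^*\|_q^2\ge c\varpi^{2/q}t^2=cr^2$. Since $t\le\sigma$, the first inequality in (10) also gives $\mathcal R(\check f)\ge c\varpi t^2/\sigma=cr^2$. □

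**Proof of Theorem 3** We follow the scheme of Koltchinskii and Yuan (2010), with Proposition 1 supplying the stochastic bounds. We may assume $\lambda\le1$. Let $\hat J_j$ be $J_j$ with $\|\cdot\|_{n,q}$ in place of $\|\cdot\|_q$. For a tuple with $\Delta_j=f_j-f_j^*$, put $J=\sum_jJ_j(\Delta_j)$, and define $J_S$ and $J_{S^c}$ by restricting the sum.

*Step 1: single components.* Let $\mathcal G=\bigcup_j\{g\in\mathcal H_j:J_j(g)\le\lambda\}\subset\mathcal F_1$. Apply Proposition 1 with $k=D=1$ and $r=\lambda$ to the families $|g(X)|^q/2$ and $\xi g(X)$, where $\xi$ is an independent Rademacher sign. Here $V/n\le3\lambda^4/C_0$ and $\Theta\le\lambda^{-2}$. Given a small constant $\eta_0\le1/32$, a large $C_0$ makes both suprema at most $\eta_0\lambda^2$.

If $J_j(g)=\lambda$, the first family gives $|\|g\|_{n,q}-\|g\|_q|\le(2\eta_0\lambda^2)^{1/q}\le\lambda/4$. By homogeneity, with probability at least $1-e^{-(N+2)L}$,

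$$\tfrac34J_j\le\hat J_j\le\tfrac54J_j\qquad\text{on }\mathcal H_j\text{ for all }j. \tag{20}$$

The second family is bounded by one, so

$$\mathbb E\sup_{g\in\mathcal G}|P_n\xi g|\le\eta_0\lambda^2+e^{-L}\le2\eta_0\lambda^2.$$

*Step 2: sums of components.* Let $W_R$ be the supremum of $|(P_n-P)\mathcal L_f|$ over feasible tuples with $J\le R$. Symmetrization and contraction give

$$\mathbb EW_R\le4(R/\lambda)\,\mathbb E\sup_{g\in\mathcal G}|P_n\xi g|\le8\eta_0\lambda R.$$

For these tuples, $\|\Delta\|_\infty\le R/\lambda$ and

$$\|\Delta\|_2\le\sum_j\|\Delta_j\|_q^{q/2}\|\Delta_j\|_\infty^{1-q/2}\le R\lambda^{q/2-1}.$$

We use Bousquet's inequality (Boucheron et al. 2013, Theorem 12.5). For a separable class bounded by $b$ with variances at most $v$, it bounds the supremum $W$ of the absolute centered sample means by $2\mathbb EW+C(\sqrt{vu/n}+bu/n)$ with probability at least $1-e^{-u}$.

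Take $u=C'L$, and note that $L/n\le\lambda^{4-q}/C_0$. For small $\eta_0$ and large $C_0$, we obtain $W_R\le\lambda R/8$. Since $J\le3p$, a union bound over the $O(L)$ values $R=2^i\lambda$, $i\ge0$, shows that

$$|(P_n-P)\mathcal L_f|\le\tfrac14\lambda\max(J,\lambda)\qquad\text{for all feasible tuples}. \tag{21}$$

For large $C'$, (20) and (21) hold together with probability at least $1-(np)^{-N}$.

*Step 3: the basic inequality.* Take $\Delta_j=\tilde f_j-f_j^*$. Optimality in (6), the triangle inequality, (20) and (21) give

$$\mathcal R(\tilde f)+\tfrac34\lambda J_{S^c}\le\tfrac14\lambda\max(J,\lambda)+\tfrac54\lambda J_S.$$

If $J\le\lambda$, then $\|\Delta\|_q\le\lambda$ and $\mathcal R(\tilde f)\le\frac32\lambda^2$, as required. Otherwise,

$$\mathcal R(\tilde f)+\tfrac12\lambda J_{S^c}\le\tfrac32\lambda J_S,$$

so $(\tilde f_j)\in\mathcal C$. Put $\delta=\|\Delta\|_q$. The set $\mathcal C$ is star-shaped about $(f_j^*)$, so A2 and convexity give $\mathcal R(\tilde f)\ge\kappa\min(\delta^2,\delta)$. By A3,

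$$\kappa\min(\delta^2,\delta)\le\mathcal R(\tilde f)\le\tfrac32\big(\sqrt s\,\lambda\delta/\phi+2s\lambda^2\big).$$

For small $s\lambda^2$ this excludes $\delta>1$. Solving the resulting quadratic inequality gives $\delta^2\le Cs\lambda^2$, and then $\mathcal R(\tilde f)\le Cs\lambda^2$.

*Step 4: optimality.* Consider the models in the proof of Theorem 2 under (9). The components are independent and centered under $U$. The Marcinkiewicz–Zygmund inequality and the reverse Minkowski inequality in $L^{q/2}$ therefore give

$$\|\Delta\|_{L^q(U)}\ge c\Big\|\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big\|_{L^q(U)}\ge c\Big(\sum_j\|\Delta_j\|_{L^q(U)}^2\Big)^{1/2}.$$

Multiplying by $\varpi^{1/q}$ and applying the Cauchy–Schwarz inequality proves A3.

If $t=r$, A2 already holds on $\mathcal F_p$. Otherwise $t=\sqrt s$ and $r^2\le a_s^\circ$, so $\varpi^{1/q}=r/\sqrt s\le\lambda$. Then $J_j(\Delta_j)\le3\lambda$ for every $j$. On $\mathcal C$ this gives $\sum_j\|\Delta_j\|_{\mathcal H_j}\le12s$, and hence $B^2\le24s\le24\sigma^2$. By (19), A2 holds on $\mathcal C$. □
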